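\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Veto}{\textsc{Veto}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\ecor}{\epsilon_{\mathrm{cor}}}
\newcommand{\esec}{\epsilon_{\mathrm{sec}}}

\title{The Key Cost of Steganography Without Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A one-time stegosystem hides a message in ordinary traffic with
information-theoretic security. It must work for every channel of a given
min-entropy, and its receiver has no access to the channel. Kiayias, Russell
and Shashidhar obtained a ratio of key length to message length tending to $1$,
using a sender who samples the channel far ahead of the conversation. We
determine the best ratio for a sender who can sample only the next symbol. For
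a fixed alphabet of size $N$ and fixed min-entropy $0<\delta<\log_2N$, it is
\[
\Gamma=\frac{j\ln\frac1{1-p}+\ln\frac1{jp}}{N\ln\frac N{N-1}}>1,
\qquad p=2^{-\delta},\quad j=\lfloor 2^\delta\rfloor .
\]
For $\delta=1$ this tends to $2\ln2\approx1.386$ as $N$ grows. Every larger
ratio is achieved by an explicit polynomial-time system with exponentially
small decoding error and insecurity. At every smaller ratio, the decoding error
and the statistical distance from the channel sum to at least $1-o(1)$. We also
show that no constant look-ahead $L$ gives ratio $1$, and that the best ratio
is $1+\Theta(2^{-\delta L})$ when $2^\delta$ is an integer. With enough
look-ahead, two draws per symbol bring the ratio arbitrarily close to $1$.
\end{abstract}

\section{Introduction}

In Simmons' prisoners' problem~\cite{simmons}, Alice must get a message to Bob
past a warden who reads everything she sends. Following Hopper, Langford and
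von Ahn~\cite{hla}, innocent traffic is described by a \emph{channel}, which
gives the distribution of the next symbol after each history. Alice can sample
the channel, the warden may know it completely, and Bob knows only a lower
bound $\delta$ on its min-entropy. A \emph{one-time stegosystem} conveys one
$n$-bit message with a $k$-bit key and is secure against unbounded wardens. The
ratio $k/n$ is its \emph{overhead}.

Kiayias, Raekow, Russell and Shashidhar~\cite[Theorem~10]{krrs} gave a system
that draws twice from the distribution of the next symbol. Its overhead is
$2/(1-H(\frac{1+2^{-\delta}}4))$, where $H$ is the binary entropy. This is about
$44$ at $\delta=1$. Kiayias, Russell and Shashidhar~\cite{krs} then reached
overhead $1+o(1)$, which they present as overcoming a barrier due to
bounded-round rejection sampling. (The journal version~\cite{krrsj}
of~\cite{krrs} also reports an asymptotically optimal ratio.) The sender
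of~\cite{krs} has two additional powers, however. She makes polynomially many
draws per symbol. She also \emph{looks ahead}: she samples
$\Theta(\log(n/\epsilon)/\delta)$ symbols of a hypothetical conversation, for
security $\epsilon$, before committing to the first of them. The second power
is unavailable when future traffic depends on events that have not yet
happened. This raises a question: how much key does steganography need without
look-ahead?

We answer it exactly, for every fixed alphabet $\Sigma$ and fixed
$0<\delta<\log|\Sigma|$. For a distribution $P$ on $\Sigma$ put
\begin{equation}\label{eq:gamma}
\Phi(P)=\sum_{y\in\Sigma}\ln\frac1{1-P(y)},\qquad
\Gamma=\max_{H_\infty(P)\ge\delta}\frac{\Phi(P)}{\Phi(U)},
\end{equation}
where $U$ is uniform. The optimal overhead is $\Gamma$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). At $\delta=1$ it is below
$1.387$ for every alphabet, and at $\delta\le0.1$ it exceeds $2$ for every
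alphabet. The lower bound allows Alice unlimited time, unlimited draws,
stegotexts of any length and unlimited public randomness. Sampling $L$ symbols
ahead makes the excess over $1$ exponentially small in $L$ but never zero, and
we find its exact order when $2^\delta$ is an integer
(Theorem~\ref{thm:ahead}). For large $L$, two draws per symbol already give
overhead close to $1$. The barrier therefore comes from the depth of the
sampling, and bounding the number of rounds does not impose one.

The formula describes a simple strategy. Occasionally Alice \emph{vetoes} one
secret symbol $v$, and redraws until she gets another. This multiplies the
probability of the other symbols by $1/(1-P(v))$. A warden who knows $P$ learns
the logarithm of this factor, and Alice must replace that information with
fresh key. Bob can rely only on the factor for the uniform distribution. Our
construction recycles the rest of the secret randomness, so the overhead is the
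ratio of these two amounts of information. That no strategy does better follows
from a sharp inequality between power means (Theorem~\ref{thm:ineq}).

Several ingredients come from earlier work. Repeatedly sending the position of
the true input in the receiver's list is the feedback coding method of
Ahlswede~\cite{ahlswede}. Masking a high-entropy string with a small-bias
string is due to Russell and Wang~\cite{rw}; see also~\cite{ds}. Charging the
key for the warden's information is standard in covert
communication~\cite{bloch}. Lee et al.~\cite{lwkw} compare causal and noncausal
knowledge of a channel state there, but their state is hidden from the warden.
Random channels were used by Dedi\'c et al.~\cite{dirr} to bound the number of
draws, and by Berndt and Li\'skiewicz~\cite{bl} to rule out universal
CCA-secure public-key steganography without look-ahead. Neither of those bounds
concerns key length. Theorem~\ref{thm:ineq} is a mixed-mean inequality in the
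tradition of~\cite{cmn}, and a limiting case is an entropy inequality of
Harremo\"es and Tops{\o}e~\cite{ht}. We know of no earlier proof that one-time
stegosystems can require an asymptotic overhead above Shannon's bound of $1$.

\section{Preliminaries}

We write $\log$ for the binary logarithm, $\circ$ for concatenation and
$\Delta$ for statistical distance. The relative entropy $D(\cdot\|\cdot)$ is in
nats. For a vector $x$, $\avg x$ is the mean of its coordinates, powers are
taken coordinatewise, $\|x\|^2=\avg x^2$, and
$\langle P,x\rangle=\sum_yP(y)x_y$. A \emph{density} is a nonnegative vector
with mean $1$.

\subsection{Small-bias generators}

A map $G:\{0,1\}^d\to\{0,1\}^\nu$ has \emph{bias} $\theta$ if
$|\Exp_\kappa(-1)^{u\cdot G(\kappa)}|\le\theta$ for all $u\ne0$. There are
polynomial-time maps of bias $\theta$ with
$d=2\log(\nu/\theta)+O(1)$~\cite{aghp}.

\begin{fact}[cf.~\cite{rw,ds}]\label{fact:bias}
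Let $f:\{0,1\}^\nu\to[0,M2^{-\nu}]$ have sum $w\le1$, let $G$ have bias
$\theta$, and put $f'(z)=\Exp_\kappa f(z\oplus G(\kappa))$. Then
$\sum_z|f'(z)-w2^{-\nu}|\le\theta\sqrt M$.
\end{fact}
Indeed, Cauchy--Schwarz and Parseval bound the square of the left side by
$\theta^22^\nu\sum_zf(z)^2$.

\subsection{The channel model}

A \emph{channel} is a family $C=\{C_h\}_{h\in\Sigma^*}$ of distributions on
$\Sigma$. We write $C_h^\lambda$ for the law of the $\lambda$ symbols that
follow the history $h$. The channel has \emph{min-entropy $\delta$} if
$C_h(y)\le p=2^{-\delta}$ for all $h$ and $y$. Throughout, $N=|\Sigma|$ and
$0<\delta<\log N$ are fixed, and implied constants may depend on them.

The distributions bounded by $p$ form a polytope whose vertices are the
rearrangements of
\[
P^*=(p,\dots,p,\,1-jp,\,0,\dots,0),\qquad j=\lfloor1/p\rfloor .
\]
As $\Phi$ is strictly convex and symmetric, the maximum in~\eqref{eq:gamma} is
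attained at $P^*$, and $\Gamma>1$. This gives the formula in the abstract.

Let $\mathbf P$ denote a uniformly random rearrangement of $P^*$. Its mean is
$U$. Expanding the square shows that, whenever $\avg z=0$,
\begin{equation}\label{eq:var}
\Exp\langle\mathbf P,z\rangle^2=V\|z\|^2,\qquad
V=\frac{N\sum_yP^*(y)^2-1}{N-1}\in(0,1).
\end{equation}

\subsection{One-time stegosystems}

We use the model of~\cite{krrs,krs}. A \emph{one-time stegosystem} is a triple
$(SK,SE,SD)$ of probabilistic polynomial-time algorithms. The first generates a
key $\kappa\in\{0,1\}^k$. The second takes $\kappa$, a message
$m\in\{0,1\}^n$ and a history $h$, queries a sampling oracle for the channel,
and outputs $c\in\Sigma^\lambda$. The third takes $(\kappa,c)$ and outputs a
message. It has no oracle.

The \emph{decoding error} $\ecor$ is the supremum of $\Pr[SD(\kappa,c)\ne m]$.
The \emph{insecurity} $\esec$ is the supremum of $\Delta[c,C_h^\lambda]$, which
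is twice the best advantage in the game of~\cite{krs}. Both suprema are over
$m$, $h$ and all channels of min-entropy $\delta$, with the key random.

\begin{definition}
A stegosystem has \emph{look-ahead $L$} if $SE$ emits its symbols one at a time
and, while exactly $c_1,\dots,c_{t-1}$ have been emitted, queries only histories
$h\circ c_1\cdots c_{t-1}\circ h'$ with $|h'|<L$. The \emph{optimal overhead}
$\Gamma_L$ is the infimum of the $R$ for which there are such systems with
$k\le Rn$ and $\ecor+\esec\to0$ as $n\to\infty$.
\end{definition}
Thus $L=1$ means that Alice samples only at the current history.

\subsection{Rejection sampling with a veto}

Fix integers $q\ge2$ and $a$ with $\rho=N2^{-a}\le1/(2q)$. Identify $\Sigma$
with a subset of $\{0,1\}^a$, and call the other strings \emph{blank}. The
following procedure makes $q$ draws from a distribution $P$.

\begin{center}
\begin{tabular}{|l|}
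\hline
$\Veto_P(v)$, for $v\in\{0,1\}^a$\\
\hline
draw $y_1,\dots,y_q\gets P$\\
for $z\in\Sigma$, let $i(z)$ be the least $i$ with $y_i\ne z$, or $q$ if there
is none\\
let $\pi_i$ be the fraction of $z\in\Sigma$ with $i(z)=i$\\
if $v\in\Sigma$, output $y_{i(v)}$\\
if $v$ is blank, output $y_i$ with probability $(1/q-\rho\pi_i)/(1-\rho)$\\
\hline
\end{tabular}
\end{center}

Let $Q(y|v)$ be the output law. Put $\mu=p^{q-1}$ and
\begin{equation}\label{eq:psi}
\Psi(\mu)=\mu\ln\mu+(N-\mu)\ln\frac{N-\mu}{N-1}
\ \ge\ \mu\ln\mu+1-\mu\ >\ 0 .
\end{equation}
Bob's \emph{score} $g(v,y)$ is $0$ if $v$ is blank, $\ln\mu$ if $v=y$, and
$\ln\frac{N-\mu}{N-1}$ otherwise. It does not depend on $P$. The information
gained per symbol by Bob and by the warden will be measured by
\[
\beta=2^{-a}\Psi(\mu),\qquad \omega=2^{-a}\Phi(P^*)+\rho^2q^2 .
\]

\begin{lemma}\label{lem:veto}
Let $P$ be bounded by $p$, let $v$ be uniform, and let $y\gets\Veto_P(v)$.
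\begin{enumerate}
\item[(i)] The law of $y$ is $P$.
\item[(ii)] $\Exp g(v,y)\ge\beta$, while $\Exp_ve^{g(v,z)}=1$ for each fixed
$z\in\Sigma$.
\item[(iii)] There is a function $\ell$ with $Q(z|v)\le P(z)e^{\ell(v,z)}$ for
all $v,z$, such that $|\ell|\le\ln q$ and $\Exp\ell(v,y)\le\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the draws, index $i$ is selected with probability
$\rho\pi_i+(1/q-\rho\pi_i)=1/q$. This proves (i). For distinct $v,z\in\Sigma$,
\[
Q(v|v)=P(v)^q,\qquad Q(z|v)=P(z)\bigl(1+P(v)+\dots+P(v)^{q-1}\bigr).
\]
With $\sigma=\sum_vP(v)^q\le\mu$ we get
$\Exp g=2^{-a}\bigl(\sigma\ln\mu+(N-\sigma)\ln\frac{N-\mu}{N-1}\bigr)\ge\beta$.
Also $\sum_{v\in\Sigma}e^{g(v,z)}=N$, which gives (ii).

For $v\in\Sigma$ take $\ell(v,z)=\ln(1+P(v)+\dots+P(v)^{q-1})$. This lies in
$[0,\ln q]$ and is at most $\ln\frac1{1-P(v)}$, so these $v$ contribute at most
$2^{-a}\Phi(P^*)$ to $\Exp\ell$. For blank $v$ take $\ell(v,z)=Q(z|v)/P(z)-1$,
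or $0$ if $P(z)=0$. By (i), $Q(\cdot|v)=(P-\rho\bar Q)/(1-\rho)$, where
$\bar Q\le qP$ is the average output law over the non-blank vetoes. Hence
$|\ell|\le\rho(q-1)/(1-\rho)\le\rho q\le\ln q$, and
$\sum_zQ(z|v)\ell(v,z)=\sum_zP(z)\ell(v,z)^2\le\rho^2q^2$. \qed
\end{proof}

To \emph{play} a sequence $x=(v_1,\dots,v_B)$, Alice runs $\Veto(v_t)$ for
$t=1,\dots,B$, each time at the current history, and emits the result $y_t$. We
write $g(x,y)=\sum_tg(v_t,y_t)$. This already gives a system with some constant
overhead, which we will use to end the transmission.

\begin{lemma}\label{lem:base}
For fixed $q$ and $a$ there is a stegosystem for $\nu$-bit messages with
look-ahead $1$, $q$ draws per symbol, $k,\lambda=O(\nu)$, $\esec=0$ and
$\ecor=2^{-\Omega(\nu)}$.
\end{lemma}

\begin{proof}
Encode the message with an efficient binary code of constant rate that corrects
a constant fraction of errors~\cite{justesen}. For each code bit $b$, the key
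holds two fresh uniform sequences $x^0,x^1$ of $r$ vetoes, and Alice plays
$x^b$. Lemma~\ref{lem:veto}(i) gives $\esec=0$. Bob reads $0$ exactly when
$g(x^0,y)\ge\beta r/2$. Given the past, he errs with probability
$e^{-\Omega(r)}$. This follows from Lemma~\ref{lem:veto}(ii), with Azuma's
inequality if $b=0$ and Markov's inequality if $b=1$. For a large constant $r$,
a second use of Azuma's inequality shows that the code corrects all errors,
except with probability $2^{-\Omega(\nu)}$. \qed
\end{proof}

\section{The construction}

\subsection{A one-time stegosystem}

Fix $0<\xi<\beta$, and set
\[
B=\lceil\xi n\rceil,\qquad s=\lfloor(\beta-\xi)B/\ln2\rfloor,\qquad
T=\lceil n/s\rceil=O(1).
\]
Alice and Bob agree on the following.

\begin{description}
\item[Lists.] For $y\in\Sigma^B$, let $\List(y)$ be the set of
$x\in\{0,1\}^{aB}$ with $g(x,y)\ge s\ln2$. By Lemma~\ref{lem:veto}(ii) and
Markov's inequality it has at most $2^{aB-s}$ elements. Let
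$\rank_y(x)\in\{0,1\}^{aB-s}$ be the lexicographic position of $x$ in this
list, or zero if $x$ is not in it.
\item[Generator.] The map $G:\{0,1\}^d\to\{0,1\}^{aB}$ has bias
$e^{-(\omega+2\xi)B/2}$ and seed length $d=(\omega+2\xi)B/\ln2+O(\log B)$.
\item[Key.] The key consists of independent uniform seeds
$\kappa_1,\dots,\kappa_T$ for $G$ and an independent key $\kappa_0$ for
Lemma~\ref{lem:base} with $\nu=aB$.
\end{description}

The message is padded and cut into $s$-bit blocks $m_1,\dots,m_T$. The
algorithms are in Figure~\ref{fig:system}. Each round frees $s$ bits of Alice's
state, and she fills them with a message block. Bob undoes the rounds in
reverse order.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Procedure $SE$ & Procedure $SD$\\
\hline
choose $X_1\in\{0,1\}^{aB}$ with private coins &
recover $X_{T+1}$ using $\kappa_0$\\
for $i=1$ to $T$: & for $i=T$ down to $1$:\\
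\quad play $X_i$, emitting $Y_i\in\Sigma^B$ &
\quad parse $X_{i+1}\oplus G(\kappa_i)$ as $r_i\circ m_i$\\
\quad $X_{i+1}\gets(\rank_{Y_i}(X_i)\circ m_i)\oplus G(\kappa_i)$ &
\quad $X_i\gets$ element $r_i$ of $\List(Y_i)$\\
send $X_{T+1}$ by Lemma~\ref{lem:base}, using $\kappa_0$ &
output $m_1\circ\dots\circ m_T$\\
\hline
\end{tabular}
\caption{Embedding and extraction without look-ahead.}
\label{fig:system}
\end{figure}

\subsection{Security}

The main point is that each round returns the state to a nearly uniform string,
independent of everything sent so far.

\begin{lemma}\label{lem:round}
There is $\epsilon=2^{-\Omega(n)}$ with the following property. Run one round
from any history, with any message block, on a uniform state $X$. Let $Y$ be the
emitted block and $X'$ the new state. Then $\Pr[X\notin\List(Y)]\le\epsilon$,
and $(Y,X')$ is $\epsilon$-close to $B$ channel symbols followed by an
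independent uniform string.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:veto}(i), $Y$ has exactly the channel's law. Let $P_t$ be the
channel distribution after $y_1\cdots y_{t-1}$, and let $Q_t,\ell_t$ be the
corresponding objects of Lemma~\ref{lem:veto}. Then
\[
\Pr[X=x\mid Y=y]=2^{-aB}\prod_{t}\frac{Q_t(y_t|v_t)}{P_t(y_t)}
\le2^{-aB}\exp\sum_t\ell_t(v_t,y_t).
\]
Call $(x,y)$ \emph{good} if $\sum_t\ell_t\le(\omega+\xi)B$ and
$g(x,y)\ge(\beta-\xi)B$. The second condition puts $x$ in $\List(y)$. Each veto
is uniform given the earlier vetoes and symbols, and the summands are bounded.
By Lemma~\ref{lem:veto} and Azuma's inequality, $(X,Y)$ is good except with
probability $\epsilon'=e^{-\Omega(B)}$.

Fix $y$. Let $f(z)$ be the probability, given $Y=y$, that $(X,y)$ is good and
$\rank_y(X)\circ m_i=z$. The rank is injective on the list, so
$f\le2^{-aB}e^{(\omega+\xi)B}$. By Fact~\ref{fact:bias}, the distance of $X'$
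from uniform, given $Y=y$, is at most
$e^{-\xi B/2}+\Pr[\text{not good}\mid Y=y]$. Average over $y$ and take
$\epsilon=\epsilon'+e^{-\xi B/2}$. \qed
\end{proof}

Applying the same round to two distributions does not increase their distance.
So, by induction,
\begin{equation}\label{eq:hybrid}
\Delta\bigl[(Y_1,\dots,Y_i,X_{i+1}),\ C_h^{iB}\times\mathrm{uniform}\bigr]
\le i\epsilon .
\end{equation}
Given $Y_1,\dots,Y_T$ and $X_{T+1}$, the remaining symbols follow the channel
exactly, by Lemma~\ref{lem:base}. Hence $\esec\le T\epsilon$.

\subsection{Correctness}

Bob decodes correctly if he recovers $X_{T+1}$ and $X_i\in\List(Y_i)$ for all
$i$. By~\eqref{eq:hybrid} and Lemma~\ref{lem:round}, the $i$th membership fails
with probability at most $i\epsilon$. Hence
$\ecor\le T^2\epsilon+2^{-\Omega(n)}$.

\subsection{Putting it all together}

\begin{theorem}\label{thm:upper}
Fix $q\ge2$ and $R>\Phi(P^*)/\Psi(p^{q-1})$. For all large $n$ there is an
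explicit polynomial-time stegosystem with look-ahead $1$, $q$ draws per symbol,
$k\le Rn$, $\lambda=O(n)$ and $\ecor+\esec=2^{-\Omega(n)}$. The constants depend
on $N,\delta,q$ and $R$. Every $R>\Gamma$ is covered by some constant $q$.
\end{theorem}

\begin{proof}
We have $k\le(n/s+1)d+O(B)$, so
\[
\frac kn\le\frac{\omega+2\xi}{\beta-\xi}+O(\xi)+o(1),\qquad
\frac\omega\beta=\frac{\Phi(P^*)+N\rho q^2}{\Psi(\mu)} .
\]
Choose $a$ large, so that $\rho$ is small, and then choose $\xi$ small. The
length is $TB+O(B)=O(n)$, and the errors were bounded above. The last claim
holds because $\Psi(\mu)\to\Phi(U)$ as $\mu\to0$.

It remains to check the running time. The analysis holds for any
$\mu\in[p^{q-1},1)$, so we may round $\mu$ up slightly to a rational number.
Membership in $\List(y)$ depends only on the number of blanks and the number of
positions with $v_t=y_t$. The number of list elements with a given prefix is
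therefore a sum of $O(B^2)$ multinomial terms, and the rank can be computed and
inverted in polynomial time. Sampling the rational probabilities in $\Veto$ to
$n$ bits of precision adds only $O(n2^{-n})$ to the errors. \qed
\end{proof}

\section{A matching lower bound}

The lower bound rests on the following inequality, proved in
Appendix~\ref{app:ineq}.

\begin{theorem}\label{thm:ineq}
Every density $x$ on $\Sigma$ satisfies
$\Exp\ln\langle\mathbf P,x^\Gamma\rangle\le0$.
\end{theorem}

Equality holds at $x=(0,\frac N{N-1},\dots,\frac N{N-1})$, which is the density
of a veto. For a smaller exponent, the logarithm can be replaced by a positive
moment.

\begin{lemma}\label{lem:moment}
For $1\le\gamma<\Gamma$ there is $\theta>0$ such that
$\Exp\langle\mathbf P,x^\gamma\rangle^\theta\le1$ for all densities $x$.
\end{lemma}

\begin{proof}
By Jensen's inequality the bound survives decreasing $\theta$. By compactness,
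it suffices to find a $\theta$ for some neighborhood of each density.

Let $x$ be nonconstant. As $P^*$ has at least two nonzero entries, $x$ is
nonconstant on the support of some rearrangement. Strict monotonicity of power
means and Theorem~\ref{thm:ineq} give
$\Exp\ln\langle\mathbf P,x^\gamma\rangle<0$, possibly with value $-\infty$. So
the moment is less than $1$ for some small $\theta$, and by continuity it stays
so near $x$.

Near the constant density write $x=1+z$. By~\eqref{eq:var} and Taylor's formula,
\begin{align*}
\Exp\ln\langle\mathbf P,x^\Gamma\rangle
&=\tfrac{\Gamma^2}2\bigl(1-\tfrac1\Gamma-V\bigr)\|z\|^2+O(\|z\|^3),\\
\Exp\langle\mathbf P,x^\gamma\rangle^\theta
&=1+\tfrac{\theta\gamma^2}2\bigl(1-\tfrac1\gamma-(1-\theta)V\bigr)\|z\|^2
+O(\|z\|^3).
\end{align*}
The first line and Theorem~\ref{thm:ineq} give $V\ge1-1/\Gamma>1-1/\gamma$. So
the quadratic term in the second line is negative for small $\theta$. \qed
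\end{proof}

\begin{theorem}\label{thm:lower}
Fix $R<\Gamma$. Every stegosystem with look-ahead $1$ and $k\le Rn$ has
$\ecor+\esec\ge1-2^{-\Omega(n)}$. This holds with no bound on running time,
draws or $\lambda$, and also when the parties share any amount of randomness
that the warden sees. In particular, $\Gamma_1=\Gamma$.
\end{theorem}

\begin{proof}
Choose $\max(R,1)<\gamma<\Gamma$, take $\theta$ from Lemma~\ref{lem:moment}, and
choose $\eta>0$ with $\gamma(1-2\eta)-\eta\ge R+\eta$. Fix the public
randomness; all the estimates below can be averaged over it. Start from the
empty history. Let $P_1,P_2,\dots$ be independent copies of $\mathbf P$, and
let the channel draw its $t$th symbol from $P_t$.

For a key $\kappa$ and a message $m$ put
$W(c)=2^{-n}+\Pr[SD(\kappa,c)=m]$ for $c\in\Sigma^\lambda$. Extend $W$ to
prefixes by averaging over uniform continuations. Then
$x_t(y)=W(c_{<t}\circ y)/W(c_{<t})$ is a positive density. Define
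\[
S_t=\langle P_t,x_t^\gamma\rangle,\qquad
Z_{\kappa,m}(c)=\prod_{t=1}^\lambda\frac{x_t(c_t)^\gamma}{S_t}
=\Bigl(\frac{W(c)}{W(\emptyset)}\Bigr)^{\gamma}\prod_{t=1}^\lambda S_t^{-1}.
\]
The warden, who knows $m$ and the channel, raises an alarm if
$Z_{\kappa,m}(c)\ge2^{(R+\eta)n}$ for some $\kappa$. On innocent traffic each
factor of $Z_{\kappa,m}$ has conditional mean $1$. By Markov's inequality and a
union bound over keys, a false alarm has probability at most $2^{-\eta n}$.

Now let Alice send a uniform $m$ under a random key $\kappa$ over the random
channel. We need three estimates.
\begin{enumerate}
\item Given $\kappa$, the mean of $W(\emptyset)$ over $m$ is $2\cdot2^{-n}$. So
$W(\emptyset)\le2^{(\eta-1)n}$, except with probability $2\cdot2^{-\eta n}$.
\item Bob succeeds with probability at least $1-\ecor$. So $W(c)\ge2^{-\eta n}$
with probability at least $1-\ecor-2^{-\eta n}$.
\item Since the look-ahead is $1$, $P_t$ is independent of
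$(\kappa,m,P_{<t},c_{<t})$, and these determine $x_t$ and $S_1,\dots,S_{t-1}$.
Lemma~\ref{lem:moment} gives $\Exp\prod_tS_t^\theta\le1$. So
$\prod_tS_t\le2^{\eta n}$, except with probability $2^{-\theta\eta n}$.
\end{enumerate}
When all three events occur, $Z_{\kappa,m}(c)\ge2^{(\gamma(1-2\eta)-\eta)n}$ and
the alarm is raised. Hence some fixed channel and message give an alarm with
probability at least $1-\ecor-2^{-\Omega(n)}$. Subtracting the false-alarm
probability bounds $\esec$ from below. Theorem~\ref{thm:upper} then gives
$\Gamma_1=\Gamma$. \qed
\end{proof}

\section{Stegosystems with bounded look-ahead}

Let $p_0$ be the least nonzero entry of $P^*$. If $2^\delta$ is an integer, then
$p_0=p$.

\begin{theorem}\label{thm:ahead}
There is $c_0=c_0(N,\delta)>0$ such that, for every $L\ge1$,
\[
1+c_0\,p_0^L\ \le\ \Gamma_L\ \le\ p^{-L}\ln\frac1{1-p^L}\ =\ 1+O(p^L).
\]
In particular, $\Gamma_L=1+\Theta(2^{-\delta L})$ if $2^\delta$ is an integer.
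Overhead $1+O(Lp^L)$ is achievable with look-ahead $L$ and two draws per symbol.
\end{theorem}

\begin{proof}
Blocks of $L$ symbols form a channel of min-entropy $\delta L$ over $\Sigma^L$.
One draw from it takes $L$ queries and look-ahead $L$. Apply
Theorem~\ref{thm:upper} to this channel. A distribution bounded by $p^L$ has
$\Phi\le p^{-L}\ln\frac1{1-p^L}$, because $-\ln(1-u)/u$ is increasing, and the
uniform distribution has $\Phi\ge1$. This gives the upper bound. For $q=2$,
\eqref{eq:psi} gives $\Psi(p^L)\ge1-O(Lp^L)$, which proves the last claim. The
lower bound is proved in Appendix~\ref{app:ahead}. \qed
\end{proof}

We do not know the exact value of $\Gamma_L$ for $L\ge2$, or its rate of decay
when $2^\delta$ is not an integer.

\appendix

\section{Proof of the mean inequality}\label{app:ineq}

We first treat distributions that are uniform except for one lighter point.
Write $U_K$ for the uniform distribution on $K$ points.

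\begin{lemma}\label{lem:one}
Let $K\ge2$ and $0<\alpha\le1/(K-1)$, with $\alpha<1$. For $1\le i\le K$ let
$P^{(i)}(y)=(1+\alpha)/K-\alpha\mathbf 1[y=i]$, and put
$\gamma=\gamma_K=\Phi(P^{(i)})/\Phi(U_K)$. Then every nonzero
$x\in[0,\infty)^K$ satisfies
\[
F(x):=\gamma\ln\avg x^{1/\gamma}-\frac1K\sum_i\ln\langle P^{(i)},x\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
We fix $\alpha$ and use induction on $K$. The function $F$ is invariant under
scaling and continuous with values in $(-\infty,\infty]$. On densities,
$F=J_\alpha-H_\gamma$, where
\[
J_\alpha(x)=-\avg\ln(1+\alpha(1-x)),\qquad
H_\gamma(x)=-\gamma\ln\avg x^{1/\gamma}.
\]
Here $H_\gamma$ is nondecreasing in $\gamma$. The term $J_\alpha$ is
nonnegative, convex in $\alpha$, and zero at $\alpha=0$. Put
$t_K=\ln\frac K{K-1}$ and $x^*=(0,\frac K{K-1},\dots,\frac K{K-1})$. Direct
substitution gives
\begin{equation}\label{eq:star}
J_\alpha(x^*)=\bigl(\Phi(P^{(i)})-\Phi(U_K)\bigr)/K=(\gamma-1)t_K=H_\gamma(x^*).
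\end{equation}
So $F(x^*)=0$. Also $F(1,\dots,1)=0$.

\smallskip\noindent\emph{Step 1: $\gamma_{K-1}\ge\gamma_K$ for $K\ge3$.}
By~\eqref{eq:star}, $\gamma_K-1=b(t_K)/t_K$, where
\begin{align*}
b(t)&=-(1-e^{-t})\ln(1+\alpha)-e^{-t}\ln\bigl(1-\alpha(e^t-1)\bigr)\\
&=\bigl(\alpha-\ln(1+\alpha)\bigr)(1-e^{-t})
+\sum_{i\ge2}\frac{\alpha^i}i(e^t-2+e^{-t})(e^t-1)^{i-2}
\end{align*}
for $0\le t\le\ln2$. The first term has second derivative at least
$-\alpha^2/2$, and the term $i=2$ has second derivative at least $\alpha^2$. The
other terms are products of nonnegative increasing convex functions. So $b$ is
convex with $b(0)=0$, and $b(t)/t$ is nondecreasing. Now use $t_{K-1}>t_K$.

\smallskip\noindent\emph{Step 2: $F(x)\ge0$ if the density $x$ has a zero.}
For $K=2$ such an $x$ is a rearrangement of $x^*$. For $K\ge3$ write
$x=(0,\frac K{K-1}x')$, with $x'$ a density on $K-1$ points. Put
$\alpha'=\frac{\alpha K}{K-1-\alpha}\ge\frac K{K-1}\alpha$. Since
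$1+\alpha(1-\frac K{K-1}x'_i)=(1-\frac\alpha{K-1})(1+\alpha'(1-x'_i))$, we have
\[
J_\alpha(x)=J_\alpha(x^*)+\tfrac{K-1}KJ_{\alpha'}(x'),\qquad
H_\gamma(x)=H_\gamma(x^*)+H_\gamma(x').
\]
Convexity in $\alpha$, the induction hypothesis and Step~1 give, in this order,
\[
\tfrac{K-1}KJ_{\alpha'}(x')\ge J_\alpha(x')\ge H_{\gamma_{K-1}}(x')
\ge H_\gamma(x').
\]
Together with~\eqref{eq:star}, this shows $F(x)\ge0$.

\smallskip\noindent\emph{Step 3: the shape of a negative minimum.}
Suppose the minimum of $F$ over densities is negative and is attained at $x$. By
Step~2, $x$ is positive. Put $r=1/\gamma\in(0,1)$ and $w=\avg x^r$. The
logarithm lies below its tangent at $w$, so $x$ also minimizes
$\sum_i\varphi(x_i)$ over densities, where
\[
\varphi(u)=\frac\gamma wu^r-\ln(1+\alpha-\alpha u),\qquad
\varphi'(u)=\frac{u^{r-1}}w+\frac\alpha{1+\alpha-\alpha u}.
\]
All the numbers $\varphi'(x_i)$ are therefore equal. As $\varphi'$ is strictly
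convex and $x$ is nonconstant, the coordinates take exactly two values, and
$\varphi''<0$ at the smaller one. If the smaller value occurred twice, moving
those two coordinates apart would decrease the sum. So, up to order, $x$ is a
multiple of $(u_0,1,\dots,1)$ with $0<u_0<1$.

\smallskip\noindent\emph{Step 4: one variable.}
Let $f(u)=F(u,1,\dots,1)$, $p_1=(1+\alpha)/K$ and $p_2=p_1-\alpha$. Then
\[
f'(u)=\frac1{u+(K-1)u^{1-r}}
-\frac{1/K+p_1p_2(u-1)}{(1-p_1+p_1u)(1-p_2+p_2u)} .
\]
Over a common denominator the terms in $u^2$ cancel. The numerator is a linear
combination of $1,u^{1-r},u,u^{2-r}$ with constant term $(1-p_1)(1-p_2)>0$. By
Descartes' rule of signs for real exponents, $f'$ has at most three positive
zeros, counted with multiplicity.

We have $f(0)=f(1)=0$, $f(u_0)<0$, and $f'>0$ near $0$. So $f'$ takes the signs
$+,-,+$ in this order on $(0,1)$. Also $f'(1)=0$. This accounts for all three
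zeros, and each is simple. Hence $f'<0$ on $(1,\infty)$, and
$F(1,0,\dots,0)=\lim_{u\to\infty}f(u)<0$. This contradicts Step~2. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ineq}]
Put $z=x^{1/\Phi(U)}$, and define
$M(P)=\Phi(P)^{-1}\ln\langle P,z^{\Phi(P)}\rangle$ for any distribution $P$ on
$\Sigma$ that is not a point mass. Then $M(U)=0$, and we must show
$\Exp M(\mathbf P)\le0$.

Let $S\subseteq\Sigma$, and let the $P^{(i)}$ be as in Lemma~\ref{lem:one} on
the points of $S$. Apply the lemma to the restriction of $z^{\Phi(P^{(i)})}$ to
$S$, and divide by $\Phi(P^{(i)})$. This gives
\[
\Exp_{i\in S}M(P^{(i)})\le M(U_S),
\]
where $U_S$ is uniform on $S$. (If $z$ vanishes on $S$, both sides are
$-\infty$.) For $|S|\ge3$ and $\alpha=1/(|S|-1)$ we have
$P^{(i)}=U_{S\setminus\{i\}}$. So deleting a random symbol does not increase the
expectation of $M$. Delete symbols until $K=\lceil1/p\rceil\ge2$ remain. If
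$Kp=1$, we have reached $\mathbf P$. Otherwise one more application, with
$\alpha=Kp-1<1/(K-1)$, reaches $\mathbf P$. \qed
\end{proof}

\section{The lower bound for look-ahead $L$}\label{app:ahead}

Start from the empty history, and let all the $C_h$ be independent copies of
$\mathbf P$. Only the finitely many with $|h|<\lambda+L$ matter. Write
$\Pi_t=(C_h)_{|h|=t-1}$. Call a joint law $Q$ of this random channel and a
string $c\in\Sigma^\lambda$ \emph{$L$-causal} if, for every $t$, the law of
$c_{\le t}$ given $C$ depends only on $\Pi_1,\dots,\Pi_{t+L-1}$. Let $Q_0$ be
the law in which $c$ is drawn from the channel. Under $Q_0$ the string $c$ is
uniform.

\begin{lemma}\label{lem:excess}
There is $c_0=c_0(N,\delta)>0$ with the following property. Let $Q$ be
$L$-causal, and let $I$ be the relative entropy of its $c$-marginal from the
uniform law. Then $D(Q\|Q_0)\ge I+c_0p_0^{L}(I-2)$.
\end{lemma}

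\begin{proof}
We may assume that $D(Q\|Q_0)$ is finite. Put $W_t=W(c_{\le t})=N^tQ(c_{\le t})$
and $W_t^*=\max_{0\le i\le t}W_i$. For uniform $c$, $W_t$ is a martingale with
$W_0=1$. For a prefix $h$ define the density $x_h(y)=W(h\circ y)/W(h)$, taking
$x_h=1$ if $W(h)=0$. Put $\chi_t=\|x_{c_{<t}}-1\|^2\le N$. Since
$\avg(x\ln x)\le\|x-1\|^2$ for densities, we have $\sum_t\Exp_Q\chi_t\ge I$.

Let $\tilde Q$ have density $W_\lambda$ with respect to $Q_0$. It has the same
$c$-marginal as $Q$, and $E:=D(Q\|\tilde Q)=D(Q\|Q_0)-I$. Let $E_t$ be the $t$th
term in the chain rule for $E$ along $(\Pi_1,c_1),(\Pi_2,c_2),\dots$, so that
$\sum_tE_t\le E$.

At time $t$ split $c_{<t}=h\circ u$, where $h=c_{\le t-L}$ (empty if $t\le L$).
Let $\nu$ and $\tilde\nu$ be the laws of $u$ given $(\Pi_{<t},h)$ under $Q$ and
$\tilde Q$. Let $\nu_t$ and $\tilde\nu_t$ be their values at the actual $u$.

\smallskip\noindent\emph{Step 1: the excess at time $t$.}
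Given $(\Pi_{<t},h)$, causality says that $\Pi_t$ has its prior law under $Q$.
Given $(\Pi_{<t},h,u)$, its law under $\tilde Q$ has density
$\langle C_{hu},x_{hu}\rangle$ with respect to the prior. Discard $c_t$ and
average over $u\gets\nu$. By data processing and joint convexity,
\[
E_t\ge-\Exp\ln(1+\zeta),\qquad
\zeta=\sum_u\nu(u)\langle C_{hu},x_{hu}-1\rangle .
\]
Given $(\Pi_{<t},h)$, the summands of $\zeta$ are independent with mean zero.
Also $-1\le\zeta\le N-1$, so $\zeta-\ln(1+\zeta)\ge\zeta^2/(2N)$.
By~\eqref{eq:var},
\begin{equation}\label{eq:step}
E_t\ge\frac V{2N}\Exp\sum_u\nu(u)^2\|x_{hu}-1\|^2
=\frac V{2N}\Exp_Q[\nu_t\chi_t].
\end{equation}
It remains to show that little of $\sum_t\chi_t$ is collected at times when
$\nu_t$ is small.

\smallskip\noindent\emph{Step 2: passing to $\tilde Q$.}
For a constant $\tau\in(0,1)$ chosen below, let $A_t$ be the event
$\tilde\nu_t\le\tau p_0^{L-1}$. Put $E'_t=\sum_{t-L<i<t}E_i$. This is the
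expected relative entropy between the laws, under $Q$ and $\tilde Q$, of the
window $(\Pi_i,c_i)_{t-L<i<t}$ given all earlier pairs. In particular
$\Exp_QD(\nu\|\tilde\nu)\le E'_t$.

The function $\psi(b)=b\ln b-b+1$ is nonnegative, and $\psi(b)\ge b$ on
$[0,1/4]$. As $D(\nu\|\tilde\nu)=\sum_u\tilde\nu(u)\psi(\nu(u)/\tilde\nu(u))$,
it follows that $Q[\nu_t\le\tilde\nu_t/4]\le E'_t$.

Next, for any laws $A,A'$ and any $f$ with values in $[0,1]$,
\[
\Exp_Af\le D(A\|A')+\ln\Exp_{A'}e^f\le D(A\|A')+2\Exp_{A'}f .
\]
Apply this to the two window laws, with $f=\chi_t\mathbf 1_{A_t}/N$. The
conditional mean of $f$ under $\tilde Q$ depends on the earlier pairs only
through $h$, and $h$ has the same law under $Q$ and $\tilde Q$. Combining the
two estimates gives
\begin{equation}\label{eq:low}
\Exp_Q\bigl[\chi_t\mathbf 1[\nu_t\le\tau p_0^{L-1}/4]\bigr]
\le2NE'_t+2\Exp_{\tilde Q}[\chi_t\mathbf 1_{A_t}].
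\end{equation}

\smallskip\noindent\emph{Step 3: the estimate under $\tilde Q$.}
Write $C(v|h)$ for the channel's probability of the continuation $v$. Then
$\tilde\nu_t=C(u|h)W_{t-1}/Z$, where $Z=\sum_{|v|=|u|}C(v|h)W(h\circ v)$. Since
$C(u|h)\ge p_0^{L-1}$ almost surely, $A_t$ implies $Z\ge W_{t-1}/\tau$.

Under $\tilde Q$, given $c$, the distributions at histories off the path of $c$
are independent copies of $\mathbf P$, independent also of those on the path.
Group the $v\ne u$ by the length $i$ of their common prefix with $u$. Since
$\Exp\mathbf P=U$ and $W$ is a martingale, group $i$ contributes at most
$p^i\max_yW(h\circ u_{\le i}\circ y)\le p^iNW^*_{t-1}$ to the conditional mean
of $Z$. The term $v=u$ is at most $p^{|u|}W_{t-1}$. So the conditional mean is
at most $NW^*_{t-1}/(1-p)$. By Markov's inequality and $\min(1,b)\le\sqrt b$,
\[
\tilde Q[A_t\mid c]\le\sqrt{\tfrac{N\tau}{1-p}}\sqrt{W^*_{t-1}/W_{t-1}} .
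\]

Every density satisfies $\|x-1\|^2\le4N\|\sqrt x-1\|^2=8N(1-\avg\sqrt x)$.
Writing $\Exp_U$ for expectation over uniform $c$, we obtain
\begin{align*}
\sum_t\Exp_{\tilde Q}\Bigl[\chi_t\sqrt{W^*_{t-1}/W_{t-1}}\Bigr]
&\le8N\Exp_U\sum_t\sqrt{W^*_{t-1}}\bigl(\sqrt{W_{t-1}}-\sqrt{W_t}\bigr)\\
&\le8N\Exp_U\Bigl[1+\sum_t\sqrt{W_t}\bigl(\sqrt{W^*_t}-\sqrt{W^*_{t-1}}\bigr)\Bigr]\\
&\le8N\Exp_UW^*_\lambda\ \le\ 16N(I+2).
\end{align*}
The second line is summation by parts. The last step is Doob's inequality
$\Exp W^*_\lambda\le\frac e{e-1}(1+\Exp W_\lambda\ln^+W_\lambda)$, together with
$\Exp_UW_\lambda\ln^+W_\lambda\le I+1/e$.

\smallskip\noindent\emph{Step 4: conclusion.}
Choose $\tau$ with $32N\sqrt{N\tau/(1-p)}=1/2$. The sum of~\eqref{eq:low} over
$t$ is then at most $2NLE+I/2+1$. Summing~\eqref{eq:step} gives
\[
E\ge\frac{V\tau}{8N}\,p_0^{L-1}\bigl(I/2-1-2NLE\bigr).
\]
As $p_0\le1/2$, we have $Lp_0^{L-1}\le1$, so the coefficient of $E$ on the right
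has absolute value at most $1$. Hence $E\ge\frac{V\tau}{32N}p_0^{L-1}(I-2)$.
\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:ahead}]
Take systems with look-ahead $L$, $k\le Rn$ and $\ecor+\esec\to0$. Since they
run in polynomial time, $\ln\lambda=o(n)$. Given $\kappa$, $m$ and $C$, let
$\Lambda_t$ be the ratio of the probabilities of the prefix $c_{\le t}$ under
$SE$ and under the channel. Modify the sender as follows, without regard to
efficiency. At the first $t$ with $\Lambda_t>n2^k$, she discards $c_t$ and draws
positions $t,\dots,\lambda$ from the channel.

For fixed $m$ and $C$, innocent traffic crosses this threshold for a given key
with probability at most $1/(n2^k)$, and so for some key with probability at
most $1/n$. The modification therefore takes effect with probability at most
$\esec+1/n$, and the decoding error still tends to $0$.

Let $Q_{\kappa,m}$ be the joint law of the random channel and the modified
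output. It is $L$-causal, because $\Lambda_t$ depends on the channel only
through $\Pi_1,\dots,\Pi_{t+L-1}$. Summing over the $\lambda+1$ possibilities
for the stopping time shows that $Q_{\kappa,m}\le(\lambda+1)n2^kQ_0$ pointwise.
Thus $D(Q_{\kappa,m}\|Q_0)\le k\ln2+o(n)$.

Let $I_{\kappa,m}$ be the quantity $I$ of Lemma~\ref{lem:excess} for this law.
For uniform $m$, its mean is at least the mutual information between $m$ and $c$
given $\kappa$. By Fano's inequality this is at least $(1-o(1))n\ln2$. Averaging
Lemma~\ref{lem:excess} over $\kappa$ and $m$ now gives
$k\ge(1+c_0p_0^L-o(1))n$. \qed
\end{proof}

\end{document}
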